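\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Fixed-Length Windows Suffice for Learning POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to learn a POMDP is to treat the last $l$ actions and observations as the state of a \emph{Superstate} MDP. The known guarantees for this reduction require filter stability and contain a truncation error of order $(1-\rho)^l$. We show that both can be removed. For every discounted POMDP with at most $n$ hidden states, we turn $\eta$-accurate Superstate statistics with the fixed window $l=2n-1$ into a controller that loses at most $(11n|\mathcal Y|/(1-\gamma))^{2n}\eta$, where $\mathcal Y$ is the observation set. No mixing, observability or conditioning parameter appears. Hence, given restarts, an $\epsilon$-optimal policy can be learned from $O(\epsilon^{-2})$ samples, in polynomial time for each fixed $n$. We also give a policy-based algorithm with regret $\sqrt T\,\mathrm{polylog}\,T$ on every finite POMDP, whereas the bound of Anjarlekar, Etesami and Srikant is of order $T^{3/4}\log T$ plus terms linear in $T$. Exponential dependence on $n$ is necessary for these rates, even under filter stability. For filter-stable POMDPs we also prove a sublinear regret bound that does not depend on $n$.
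\end{abstract}

\section{Introduction}

In a Partially Observable Markov Decision Process (POMDP), a good action may depend on everything the agent has seen so far. Reinforcement learning algorithms therefore often keep only a window of the $l$ latest action--observation pairs and proceed as if it were Markovian. The resulting finite model, studied by Kara and Y\"uksel \cite{kara}, is called the Superstate MDP.

Anjarlekar, Etesami and Srikant \cite{aes} analyzed this model when the Bayes filter contracts at rate $1-\rho$. Their approximation theorem bounds its value error by $O((1-\rho)^l/(1-\gamma)^2)$. Their learning theorem gives regret $O(T^{3/4}\log T)$ plus terms linear in $T$. Later work improved the statistical error \cite{jk} and treated neural critics \cite{huang} and constraints \cite{zaccaria}. These results share two limitations:
\begin{itemize}
\item They require the filter to forget its prior.
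\item Higher accuracy requires a longer window, and the number of windows grows exponentially with their length. The best sample complexity we know of in this line \cite[Corollary 1]{jk} is $\tilde O(\epsilon^{-2-\chi})$ with $\chi=2\log(|\mathcal A|/\Phi_{\min})/\log(1/(1-\rho))$, where $\Phi_{\min}>0$ bounds all observation probabilities from below.
\end{itemize}
This leads to our question: \emph{must the window grow with the accuracy, or do noisy statistics of one fixed window already determine a near-optimal policy?}

We show that a fixed window is enough. Our contributions are the following.
\begin{itemize}
\item \textbf{An approximation theorem without truncation error:} With at most $n$ hidden states and $l=2n-1$, the loss can be made proportional to the error in the Superstate statistics (Theorem \ref{thm:main}). This holds for every finite POMDP. Theorem \ref{thm:hist} is a companion bound at arbitrary histories.
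\item \textbf{A robust form of the equivalence theorem for automata:} It is classical that short words determine a finite linear system exactly. Lemma \ref{lem:key} shows that they determine it stably. Errors grow at most polynomially with the word length, however ill-conditioned the system is.
\item \textbf{Learning at the parametric rate:} We obtain sample complexity $O(\epsilon^{-2})$ (Corollary \ref{cor:pac}) and regret $\sqrt T\,\mathrm{polylog}\,T$ (Theorem \ref{thm:regret}). Both are measured against the best history-dependent policy and have no residual term.
\item \textbf{Large hidden state spaces and lower bounds:} Under filter stability, optimistic policy optimization on superstates has sublinear regret independent of $n$ (Theorem \ref{thm:free}). Theorem \ref{thm:lower} shows that the rates $\epsilon^{-2}$ and $\sqrt T$ cannot be improved, and that their constants must in general be exponential in $n$.
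\end{itemize}

\section{Related Work}

\noindent\textbf{Finite-window methods:} Asymptotic guarantees appear in \cite{kara}, and finite-time ones in \cite{cayci,aes}. Jordan and Kamgarpour \cite{jk} estimate the Superstate MDP at rate $\epsilon^{-2}$ down to the truncation error, for strictly positive kernels. They use a single trajectory, whereas we use restarts, as do \cite{aes,huang}. The bounds of \cite{huang,zaccaria} also retain the truncation error.

\medskip\noindent\textbf{Linear representations:} Exact determination by short words goes back to \cite{schutz,paz} and underlies predictive state representations \cite{psr}. Statistical guarantees usually involve a smallest singular value or an observability constant \cite{hkz,liu,gmr}. Simply discarding small singular values can cause large errors \cite{kulesza}. For hidden Markov models, Liu and Moitra \cite{lm} avoid conditioning assumptions by using conditional queries. We share their idea of keeping coefficients bounded, but use only short ordinary trajectories. Reading a finite-state controller off a set of value vectors is a standard device \cite{hansen}.

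\medskip\noindent\textbf{Regret bounds:} Tang et al.\ \cite{tang} view an episodic POMDP as a linear bandit whose dimension is exponential in the horizon. We observe that for time-homogeneous models the dimension is polynomial in the horizon, and then apply a known bandit algorithm \cite{bck,ls}. Algorithm \ref{alg:opt} adapts optimistic policy optimization \cite{cai,shani} to superstates. Our lower bound is a combination lock, as in \cite{kal}, modified to be filter stable. The threshold $\gamma^2|\mathcal A|=1$ that it exhibits also occurs in open-loop planning \cite{olop}.

\section{Problem Description and Prior Results}

\subsection{The Model and Notation}
We use the model of \cite{aes}.
\begin{itemize}
\item The sets $\mathcal S,\mathcal A,\mathcal Y$ of states, actions and observations are finite, with $|\mathcal S|\le n$, $A=|\mathcal A|\ge2$ and $\mathcal Y=\{1,\dots,Y\}$. The initial state has law $\pi_0$. Action $a_t$ yields the reward $r_t=r(s_t,a_t)$, the state $s_{t+1}\sim\mathcal P(\cdot\mid s_t,a_t)$ and the observation $y_{t+1}\sim\Phi(\cdot\mid s_{t+1})$.
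\item The discount factor is $\gamma\in(0,1)$, and $W=1/(1-\gamma)$. We normalize rewards to $[0,1]$. For rewards in $[-\bar r,\bar r]$, value gaps are multiplied by $2\bar r$.
\item A history of length $t$ is $H_t=(a_0,y_1,\dots,a_{t-1},y_t)$. We write $\|$ for concatenation and $\HH_{\le l}$ for the histories of length at most $l$. A policy maps histories to distributions on $\mathcal A$. As in \cite{aes}, the learner sees the rewards, but they are not part of the history.
\item $V^\mu(\pi)$ is the expected discounted reward of $\mu$ from the initial law $\pi$, and $V^*(\pi)=\max_\mu V^\mu(\pi)$. The maximum is attained by a deterministic policy. We omit the argument when it is $\pi_0$.
\item A learner spends $T$ steps in episodes, each started from $\pi_0$. If it follows $\mu_i$ for $h_i$ steps in episode $i$, its regret is
\[
\mathcal R_T=\E\sum_i h_i\,(V^*-V^{\mu_i}).
\]
This is the regret of \cite{aes}, except that we evaluate $\mu_i$ in the true POMDP and not in the Superstate MDP.
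\end{itemize}

\subsection{Matrix Representation of the POMDP}
Let $P_{a,y}(s,s')=\mathcal P(s'\mid s,a)\Phi(y\mid s')$, $P_H=P_{a_0,y_1}\cdots P_{a_{t-1},y_t}$ and $r_a=r(\cdot,a)$. The probability of the observations in $H$ when its actions are played is $p(H)=\pi_0^TP_H\mathbf 1$. If $p(H)>0$, the belief is $\pi(H)^T=\pi_0^TP_H/p(H)$. The matrices are nonnegative and $\sum_yP_{a,y}$ is stochastic, so
\begin{equation}\label{eq:nonexp}
\Big\|\sum_yP_{a,y}x_y\Big\|_\infty\le\max_y\|x_y\|_\infty\qquad\text{for all }a\text{ and all vectors }x_1,\dots,x_Y.
\end{equation}
For a deterministic policy $\mu$, let $\HH_t^\mu$ be the set of histories of length $t$ whose actions agree with $\mu$. Let $a$ be its first action and $\mu_y$ its continuation after $(a,y)$. Then $V^\mu(\pi)=\pi^Tv^\mu$, where
\begin{equation}\label{eq:value}
v^\mu=\sum_{t\ge0}\gamma^t\sum_{H\in\HH_t^\mu}P_Hr_{\mu(H)}=r_a+\gamma\sum_yP_{a,y}v^{\mu_y}.
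\end{equation}

\subsection{The Superstate MDP and Its Known Guarantees}
Let $\mathcal G(H)$ consist of the last $l$ pairs of $H$, or all of $H$ if it is shorter. The Superstate MDP has state space $\HH_{\le l}$ and reward $\tilde r(B,a)=\pi(B)^Tr_a$. Under action $a$ it draws $y$ with probability $\pi(B)^TP_{a,y}\mathbf 1$ and moves from $B$ to $\mathcal G(B\|(a,y))$. Denote its optimal value function by $\tilde V$.

\begin{assumption}[Uniform filter stability]\label{as:fs}
Let $K_{a,y}\pi=P_{a,y}^T\pi/(\pi^TP_{a,y}\mathbf 1)$. There is $\rho\in(0,1)$ such that $\|K_{a,y}\pi-K_{a,y}\pi'\|_{TV}\le(1-\rho)\|\pi-\pi'\|_{TV}$ whenever the left side is defined.
\end{assumption}
Under this assumption, Theorems 2 and 3 of \cite{aes} state that
\begin{align}
\sup_H|V^*(\pi(H))-\tilde V(\mathcal G(H))|&\le\frac{2(1-\rho)^l}{1-\gamma}+\frac{2\gamma(1-\rho)^l}{(1-\gamma)(1-\gamma+\gamma(1-\rho)^l)},\label{eq:old}\\
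\text{regret}&\le T(\xi_{\rm FA}+\xi_{\rm HA})+O(T^{3/4}\log T).\label{eq:oldreg}
\end{align}
Here $\xi_{\rm FA}$ is a function approximation error and $\xi_{\rm HA}$ is of order $(1-\rho)^l$. We quote these bounds only for comparison. Among our upper bounds, only Theorem \ref{thm:free} uses Assumption \ref{as:fs}.

\section{Algorithms and Theoretical Results}

A three-state example attains \eqref{eq:old} up to a factor $32l/\gamma$ (Appendix \ref{ex:trunc}). So a better analysis of $\tilde V$ cannot remove the truncation error. We keep the data of the Superstate MDP and change how a policy is computed from them. The lemmas and theorems are proved in Appendix \ref{app:proofs}.

\subsection{The Data Contained in the Superstate MDP}
\begin{definition}
The \emph{window table} of length $l$ is the function $f(B,a)=\pi_0^TP_Br_a$ on $\HH_{\le l}\times\mathcal A$.
\end{definition}
The Superstate MDP determines this table. Indeed, $f(B,a)=p(B)\tilde r(B,a)$, and $p(B)$ is the product of its transition probabilities along the prefixes of $B$. The table can also be estimated without bias from the first $l+1$ steps of episodes.

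\subsection{How much do short windows reveal?}
The next two lemmas hold for any $k\times k$ matrices $P_{a,y}$ that satisfy \eqref{eq:nonexp}, where $k\le n$. For a finite nonempty set $G\subset\mathbb R^k$, define the increasing symmetric convex sets
\[
\mathcal C_0=\conv(G\cup-G),\qquad
\mathcal C_{t+1}=\conv\Big(\mathcal C_t\cup\Big\{\sum_yP_{a,y}x_y:\ a\in\mathcal A,\ x_1,\dots,x_Y\in\mathcal C_t\Big\}\Big).
\]
\begin{lemma}\label{lem:key}
For every $t\ge0$, we have $\mathcal C_t\subseteq\kappa_n(t)\,\mathcal C_{n-1}$, where $\kappa_n(t)=(e(4t+n))^{n-1}$.
\end{lemma}
The classical dimension count shows that $\mathcal C_t$ lies in the span of $\mathcal C_{n-1}$. It does not bound the coefficients, because each new direction may be almost contained in the span of the earlier ones. Our proof changes the norm whenever a direction is added, magnifying distances from the current span. This resembles the diagonal rescaling of a triangular matrix. Each change raises the operator norm by only $1/t$, which is affordable over $t$ steps.

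Call $\sum_{H\in\HH_t^\mu}P_Hg_H$ a \emph{tree sum of depth $t$ over $G$} if $\mu$ is deterministic and every $g_H$ lies in $G\cup\{0\}$. Put
\[
\mathcal Z(G)=\conv\{\pm P_Bg:\ B\in\HH_{\le n-1},\ g\in G\},\qquad R=(11nY)^{n-1}W^n.
\]
\begin{lemma}\label{lem:tree}
Every tree sum $z_t$ of depth $t$ over $G$ lies in $Y^{n-1}\kappa_n(t)\mathcal Z(G)$. Moreover, $Y^{n-1}\sum_{t\ge0}\gamma^t\kappa_n(t)\le R$. Hence $\sum_{t\ge0}\gamma^tz_t\in R\,\mathcal Z(G)$ for any such sequence $(z_t)$.
\end{lemma}
We use this lemma twice. Applied to the reward vectors, it shows that all value vectors have bounded coefficients in features read from the table. Applied to Bellman residuals, it shows that the Bellman equation only needs to be checked on short histories.

\subsection{A Controller Without Truncation Error}
Fix $l=2n-1$ and an estimate $\hat f$ of the window table, of accuracy $\eta$. Let $J=\HH_{\le n-1}\times\mathcal A$. For $B\in\HH_{\le n}$, define the feature vector
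\[
\hat\phi(B)=\big(\hat f(B\|B',a')\big)_{(B',a')\in J}.
\]
Let $\Theta$ be the finite set of $\theta\in(\eta\mathbb Z)^J$ with at most $n$ nonzero entries and $\|\theta\|_1\le R$.

\begin{definition}
A tuple $(a,\theta_1,\dots,\theta_Y)\in\mathcal A\times\Theta^Y$ is a \emph{backup} of $\theta\in\Theta$ if there are $\psi_0,\dots,\psi_Y\in\Theta$ with $\psi_Y=\theta$ such that, for all $B\in\HH_{\le n-1}$ and $y\in\mathcal Y$,
\begin{equation}\label{eq:backup}
|\hat\phi(B)^T\psi_0-\hat f(B,a)|\le6R\eta,\qquad
|\hat\phi(B)^T(\psi_y-\psi_{y-1})-\gamma\hat\phi(B\|(a,y))^T\theta_y|\le6R\eta.
\end{equation}
\end{definition}
A backup is an approximate version of \eqref{eq:value}. The vectors $\psi_y$ stand for partial sums, which lets us search for a backup one observation at a time.

\begin{algorithm}[ht]
\caption{Planning from a Window Table}\label{alg:plan}
\begin{algorithmic}
\State \textbf{Input:} $n$, $\gamma$, a table $\hat f$ and its accuracy $\eta$
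\State Set $\Theta^*=\Theta$
\While{some $\theta\in\Theta^*$ has no backup with $\theta_1,\dots,\theta_Y\in\Theta^*$}
\State Remove $\theta$ from $\Theta^*$
\EndWhile
\State Fix one such backup for each $\theta\in\Theta^*$
\State Choose $\hat\theta\in\arg\max_{\theta\in\Theta^*}\hat\phi(\emptyset)^T\theta$ and set $\hat V=\hat\phi(\emptyset)^T\hat\theta$
\State \textbf{Output:} $\hat V$ and the following controller $\hat\mu$, started at node $\hat\theta$. At a node with backup $(a,\theta_1,\dots,\theta_Y)$, it plays $a$ and moves to $\theta_y$ on observing $y$.
\end{algorithmic}
\end{algorithm}

We can now state the main result.
\begin{theorem}\label{thm:main}
Consider any POMDP with at most $n$ states. Let $0<\eta\le1$, and suppose that $|\hat f-f|\le\eta$ on $\HH_{\le2n-1}\times\mathcal A$. Then Algorithm \ref{alg:plan} ends with $\Theta^*\ne\emptyset$, and
\[
\max\big\{|V^*-\hat V|,\ V^*-V^{\hat\mu}\big\}\le C\eta,\qquad C=\Big(\frac{11nY}{1-\gamma}\Big)^{2n}.
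\]
The algorithm uses $(nAYW)^{O(n^2)}\eta^{-O(n)}$ arithmetic operations.
\end{theorem}
The bound \eqref{eq:old} concerns an exactly known Superstate MDP. In that case every $\eta>0$ is admissible in Theorem \ref{thm:main}, so the error can be made arbitrarily small without lengthening the window. The controller $\hat\mu$ may remember events older than $l$ steps, although it is computed from $l$-step statistics. Appendix \ref{ex:const} shows that any method based on this table needs $C\ge(\gamma W/8)^n$, so the exponent has the right order.

Theorem \ref{thm:main} concerns the initial belief, which is all that regret involves. The same window also controls the value after every history.
\begin{theorem}\label{thm:hist}
Consider two POMDPs with the same $\mathcal A,\mathcal Y,\gamma$ and at most $n$ states each, and mark the second by primes. Let $\eta\ge0$, and suppose that $|f(B,a)-f'(B,a)|\le\eta$ and $|p(B)-p'(B)|\le\eta$ for all $B\in\HH_{\le2n-1}$ and all $a$. Then, for every history $H$ with $p(H),p'(H)>0$,
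\[
|V^*(\pi(H))-V'^*(\pi'(H))|\le\big(44nYW(|H|+1)\big)^{2n}\frac{\eta}{p(H)}.
\]
\end{theorem}
For $\eta=0$, any model with at most $n$ states that reproduces the Superstate MDP has zero error at all histories. That special case follows from \cite{schutz,paz}. The new part is the stability in $\eta$.

\subsection{Learning at the Parametric Rate}
To estimate the table, play each action sequence in $\mathcal A^{2n}$ in $k$ separate episodes. Let $\hat f(B,a)$ be the average of $\mathbb I[H_{|B|}=B]\,r_{|B|}$ over the episodes whose first actions are those of $B$ followed by $a$.
\begin{corollary}\label{cor:pac}
Let $\epsilon,\delta\in(0,1)$, $\eta=\epsilon/C$ and $k=\lceil\log(4(AY)^{2n}/\delta)/(2\eta^2)\rceil$. For every POMDP with at most $n$ states, Algorithm \ref{alg:plan} applied to $\hat f$ gives $V^*-V^{\hat\mu}\le\epsilon$ with probability at least $1-\delta$. The number of steps sampled is
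\[
2nA^{2n}k=(nAYW)^{O(n)}\,\epsilon^{-2}\log(2/\delta).
\]
For fixed $n$, the running time is polynomial in $A$, $Y$, $W$, $1/\epsilon$ and $\log(1/\delta)$.
\end{corollary}
With restarts, this removes both the excess exponent $\chi$ and the positivity assumptions of \cite{jk}. Taking $\epsilon=T^{-1/3}$ and $\delta=1/T$, and then following $\hat\mu$, already gives regret $(nAYW)^{O(n)}T^{2/3}\log T$.

To reach $\sqrt T$, we apply exponential weights to whole policies. From now on let $T\ge3$, $h=\lceil W\log T\rceil$ and $M=\lfloor T/h\rfloor$. We use $M$ episodes of length $h$ and act arbitrarily in the remaining steps. Let $V_h^\mu$ be the expected discounted reward of the first $h$ steps.

After adding unreachable states, a model is a vector $\omega=(\pi_0,\mathcal P,\Phi,r)\in[0,1]^D$, where $D=n(1+nA+Y+A)$. For deterministic $\mu$, \eqref{eq:value} shows that $V_h^\mu$ is a polynomial in $\omega$ of degree at most $h$ in each variable. Let $\varphi(\mu)\in\mathbb R^d$, with $d=(h+1)^D$, be its coefficient vector, which the learner knows. For each model whose entries are multiples of $1/T$, choose a deterministic policy maximizing $V_h^\mu$. Let $\Pi$ be the set of these policies, so that $\log|\Pi|\le L:=D\log(T+1)$.

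For a distribution $q$ on $\Pi$, put $\Sigma_q=\sum_\mu q(\mu)\varphi(\mu)\varphi(\mu)^T$. Inverses are taken on the span of $\varphi(\Pi)$. By the Kiefer--Wolfowitz theorem \cite[Theorem 21.1]{ls}, there is a distribution $\nu$ such that $\Sigma_\nu$ is invertible on this span and $\varphi(\mu)^T\Sigma_\nu^{-1}\varphi(\mu)\le d$ for all $\mu\in\Pi$.

\begin{algorithm}[ht]
\caption{Exponential Weights over Policies}\label{alg:exp}
\begin{algorithmic}
\State Set $\beta=\sqrt{L/(3dM)}$ and $\zeta=\min\{\beta d,1/2\}$
\For{$i=1,\dots,M$}
\State Set $q_i(\mu)\propto\exp\big(\beta\sum_{j<i}\hat g_j(\mu)\big)$ on $\Pi$, and $\bar q_i=(1-\zeta)q_i+\zeta\nu$
\State Draw $\mu_i\sim\bar q_i$, run it for $h$ steps, and set $X_i=(1-\gamma)\sum_{t<h}\gamma^tr_t$
\State Set $\hat g_i(\mu)=\varphi(\mu)^T\Sigma_{\bar q_i}^{-1}\varphi(\mu_i)X_i$ for all $\mu\in\Pi$
\EndFor
\end{algorithmic}
\end{algorithm}

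\begin{theorem}\label{thm:regret}
For every POMDP with at most $n$ states, Algorithm \ref{alg:exp} satisfies
\[
\mathcal R_T\le2W\sqrt{3D(h+1)^{D+1}\,T\log(T+1)}+2DW^2+(h+1)W=O\big(\sqrt T(\log T)^{D/2+1}\big).
\]
\end{theorem}
Compared with \eqref{eq:oldreg}, both linear terms and Assumption \ref{as:fs} are gone, and the exponent $3/4$ becomes $1/2$. If no bound on $|\mathcal S|$ is known, take $n=\lceil\log\log T\rceil$. Then $(h+1)^{D+1}=\exp(O((\log\log T)^3))$, so the regret is $T^{1/2+o(1)}$ on every finite POMDP. The power of the logarithm is large, and we do not claim that Algorithm \ref{alg:exp} is practical.

\subsection{Policy Optimization for Large Hidden State Spaces}
When $n$ is large, filter stability can take the place of a bound on $n$. Algorithm \ref{alg:opt} keeps the superstates and the exponential policy update used in \cite{aes}. Its critic reuses all earlier episodes and adds the exploration bonus
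\[
b(k)=W\sqrt{\iota/(k+1)},\qquad\iota=\log\big(2^{Y+1}A(AY)^lT^2\big).
\]
Superscripts index episodes, $B_t=\mathcal G(H_t)$, and an empty average is zero.

\begin{algorithm}[ht]
\caption{Optimistic Policy Optimization on Superstates}\label{alg:opt}
\begin{algorithmic}
\State Set $\beta=\sqrt{8\log A/M}\,/\,W$
\For{$i=1,\dots,M$}
\State Set $\mu_{i,t}(a\mid B)\propto\exp\big(\beta\sum_{j<i}\bar Q_{j,t}(B,a)\big)$ for $t<h$, and $\bar V_{i,h}=0$
\For{$t=h-1,\dots,0$, and all $(B,a)$}
\State Let $I=\{j<i:(B_t^j,a_t^j)=(B,a)\}$ and $k_{i,t}(B,a)=|I|$
\State $\bar Q_{i,t}(B,a)=\min\big\{W,\ \frac1{|I|}\sum_{j\in I}\big(r_t^j+\gamma\bar V_{i,t+1}(B_{t+1}^j)\big)+b(|I|)\big\}$
\State $\bar V_{i,t}(B)=\sum_{a'}\mu_{i,t}(a'\mid B)\bar Q_{i,t}(B,a')$
\EndFor
\State Run $\mu_i=(\mu_{i,t})_{t<h}$ for $h$ steps (its later actions are arbitrary)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
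Let $\lambda=1-\rho$ and $\Gamma=\max\{1,\gamma^2AY\}$. Under Assumption \ref{as:fs}, for any number of hidden states and any $l\ge1$, Algorithm \ref{alg:opt} satisfies
\[
\mathcal R_T\le2W^2(\gamma\lambda)^lT+5W(l+W)\sqrt{\iota hA\Gamma^lT}+(h+2)W.
\]
For $l=\lceil\log T/\log(\Gamma/(\gamma\lambda)^2)\rceil$ and fixed $A,Y,\gamma,\rho$, this gives
\[
\mathcal R_T=O\big(T^{1-1/\alpha}\log^2T\big),\qquad\alpha=2+\frac{\log\Gamma}{\log(1/(\gamma\lambda))}.
\]
\end{theorem}
The theorem needs no lower bound on action, transition or observation probabilities. Its truncation term decays as $(\gamma(1-\rho))^l$, compared with $(1-\rho)^l$ in \eqref{eq:oldreg}.

\subsection{Can these rates be improved?}
\begin{theorem}\label{thm:lower}
Fix $A\ge2$, $Y\ge1$, $\gamma,\rho\in(0,1)$ and integers $m,T\ge1$. For every learner that takes at most $T$ steps and outputs a policy $\hat\mu$, there is a POMDP with $2m+2$ states that satisfies Assumption \ref{as:fs} and has
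\[
\E[V^*-V^{\hat\mu}]\ge\frac{\gamma^m}{30}\min\Big\{(1-\rho)^m,\sqrt{A^m/T}\Big\}.
\]
The same lower bound holds for $\mathcal R_T/T$.
\end{theorem}
For fixed $m$, the worst-case regret is thus at least $\sqrt{(\gamma^2A)^mT}/30$ for large $T$. Likewise, a small expected loss $\epsilon$ requires $(\gamma^2A)^m/(900\epsilon^2)$ steps. So the power of $\epsilon$ in Corollary \ref{cor:pac} and the power of $T$ in Theorem \ref{thm:regret} are optimal. When $\gamma^2A>1$, the factors in front of them must be exponential in $n$.

Taking $m=\lceil\log T/\log(A/\lambda^2)\rceil$ if $\gamma^2A\ge1$, and $m=1$ otherwise, shows that the exponent in Theorem \ref{thm:free} is optimal for $Y=1$. It is also optimal when $\gamma^2AY\le1$. We do not know whether it is optimal in the remaining cases.

\section{Conclusion}
Noisy statistics of windows of length $2|\mathcal S|-1$ determine a near-optimal policy for every finite discounted POMDP. This removes filter stability and the truncation error from the approximation theorem of \cite{aes}. We also obtained sample complexity and regret bounds with optimal exponents. Our algorithms use restarts and, unlike that of \cite{aes}, do not accept arbitrary user-supplied features. Open questions include whether $\sqrt T$ regret is possible with a power of $\log T$ independent of $n$, and whether longer adaptive experiments can avoid the factor $W^{O(n)}$.

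\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:key}}
The cases $t=0$ and $G=\{0\}$ are trivial. Otherwise fix $t\ge1$ and rescale $G$ so that $\max_{g\in G}\|g\|_\infty=1$. Put
\[
q_j=1+j/t,\qquad c_j=\prod_{i=0}^{j-1}(4t+2i+1).
\]
For $j=0,1,\dots$ we construct a subspace $U_j$ of dimension $j+1$ and a norm $\|\cdot\|_{(j)}$ on $\mathbb R^k$ such that:
\begin{itemize}
\item[(i)] $\|g\|_{(j)}\le1$ for all $g\in G$;
\item[(ii)] $\|\sum_yP_{a,y}x_y\|_{(j)}\le q_j\max_y\|x_y\|_{(j)}$ for all $a$ and all $x_y\in\mathbb R^k$;
\item[(iii)] every $x\in U_j$ with $\|x\|_{(j)}\le1$ lies in $c_j\mathcal C_j$.
\end{itemize}
For $j=0$, take the sup norm and the line through some $g\in G$ with $\|g\|_\infty=1$. Then (ii) is \eqref{eq:nonexp}, and (i) and (iii) are immediate.

Suppose stage $j$ has been built. Write $\dist(x)=\min_{u\in U_j}\|x-u\|_{(j)}$, which is a seminorm. Let $w$ maximize $\dist$ over the compact set
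\[
\Big\{\frac g{2t}:g\in G\Big\}\ \cup\ \Big\{\sum_yP_{a,y}u_y:\ a\in\mathcal A,\ u_y\in U_j,\ \|u_y\|_{(j)}\le1\Big\},
\]
and put $\Delta=\dist(w)$. By (i)--(iii), $\|w\|_{(j)}\le q_j$ and $w\in c_j\mathcal C_{j+1}$. If $\Delta=0$, stop. Otherwise define
\[
U_{j+1}=U_j+\mathbb Rw,\qquad\|x\|_{(j+1)}=\max\Big\{\|x\|_{(j)},\ \frac{\dist(x)}{2t\Delta}\Big\}.
\]

\emph{Property (i)} persists because $\dist(g)\le2t\Delta$ for all $g\in G$.

\emph{Property (ii).} Let $\|x_y\|_{(j+1)}\le1$ for all $y$. Write $x_y=u_y+e_y$, where $u_y$ is a nearest point of $U_j$. Then $\|e_y\|_{(j)}\le\min\{1,2t\Delta\}$, and so $\|u_y\|_{(j)}\le2$. By the definition of $\Delta$ and by (ii),
\[
\dist\Big(\sum_yP_{a,y}x_y\Big)\le\dist\Big(\sum_yP_{a,y}u_y\Big)+\Big\|\sum_yP_{a,y}e_y\Big\|_{(j)}\le2\Delta+2t\Delta q_j=2t\Delta\,q_{j+1}.
\]
Together with $\|\sum_yP_{a,y}x_y\|_{(j)}\le q_j$, this gives (ii) at stage $j+1$.

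\emph{Property (iii).} Let $x=u+sw$ with $u\in U_j$, $s\in\mathbb R$ and $\|x\|_{(j+1)}\le1$. Then $|s|\Delta=\dist(x)\le2t\Delta$. Hence $|s|\le2t$ and $\|u\|_{(j)}\le1+2tq_j$. The set $\mathcal C_{j+1}$ is symmetric and convex and contains $\mathcal C_j$, so
\[
x\in(1+2tq_j+2t)\,c_j\,\mathcal C_{j+1}=(4t+2j+1)\,c_j\,\mathcal C_{j+1}=c_{j+1}\mathcal C_{j+1}.
\]

The dimension grows at each stage, so the construction stops at some $j\le n-1$. There $\Delta=0$, which means that $U_j$ contains $G$ and is invariant under every $P_{a,y}$. Thus $\mathcal C_t\subseteq U_j$. By (i), (ii) and induction, every $x\in\mathcal C_t$ has $\|x\|_{(j)}\le q_j^t\le e^j$. The AM--GM inequality gives $c_j\le(4t+j)^j$. Now (iii) yields
\[
\mathcal C_t\subseteq(e(4t+j))^j\,\mathcal C_j\subseteq\kappa_n(t)\,\mathcal C_{n-1}.
\]

\subsection{Proof of Lemma \ref{lem:tree}}
A tree sum of depth $t+1$ equals $\sum_yP_{a,y}z^{(y)}$, where $a$ is the first action and each $z^{(y)}$ is a tree sum of depth $t$. By induction, tree sums of depth $t$ lie in $\mathcal C_t$. Each step in the definition of $\mathcal C_j$ adds $Y$ terms, so a second induction gives
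\[
\mathcal C_j\subseteq Y^j\conv\{\pm P_Bg:B\in\HH_{\le j},\ g\in G\}.
\]
The first claim now follows from Lemma \ref{lem:key}.

For $1\le i\le n-1$ we have $4t+n\le4n(t+i)/i$. Multiplying these inequalities and using $4e<11$ gives $\kappa_n(t)\le(11n)^{n-1}\binom{t+n-1}{n-1}$. Since $\sum_t\gamma^t\binom{t+n-1}{n-1}=W^n$, the second claim follows. The last claim holds because $\mathcal Z(G)$ is closed, convex and contains $0$.

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Step 1: Representation.} For $\theta\in\mathbb R^J$, let $x_\theta=\sum_{(B',a')\in J}\theta(B',a')P_{B'}r_{a'}$. Then $\pi_0^TP_Bx_\theta=\sum_{(B',a')}\theta(B',a')f(B\|B',a')$. Therefore
\begin{equation}\label{eq:feat}
|\hat\phi(B)^T\theta-\pi_0^TP_Bx_\theta|\le R\eta\qquad(\theta\in\Theta,\ B\in\HH_{\le n}).
\end{equation}

Let $G_r=\{r_a:a\in\mathcal A\}$ and $x\in R\,\mathcal Z(G_r)$. Among all $\theta\in\mathbb R^J$ with $x_\theta=x$ and $\|\theta\|_1\le R$, take one of minimal support. The vectors $P_{B'}r_{a'}$ in its support are linearly independent. Otherwise we could move $\theta$ along a linear dependence, in a direction that does not increase $\|\theta\|_1$, until an entry vanishes. So $\theta$ has at most $n$ nonzero entries.

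Round these entries towards zero to multiples of $\eta$, and call the result $[x]\in\Theta$. Since $\|P_{B'}r_{a'}\|_\infty\le1$, we have $\|x_{[x]}-x\|_\infty\le n\eta\le R\eta$. The row vector $\pi_0^TP_B$ has $\ell_1$ norm at most $1$, so \eqref{eq:feat} gives
\begin{equation}\label{eq:round}
|\hat\phi(B)^T[x]-\pi_0^TP_Bx|\le2R\eta\qquad(B\in\HH_{\le n}).
\end{equation}
We fix one choice of $[x]$ for each $x$.

\medskip\noindent\textbf{Step 2: True value vectors survive.} Let $\mu$ be deterministic with first action $a$. For $0\le j\le Y$, put
\[
v^{\mu,j}=r_a+\gamma\sum_{y\le j}P_{a,y}v^{\mu_y},
\]
so that $v^{\mu,Y}=v^\mu$. By \eqref{eq:value}, $v^{\mu,j}=\sum_t\gamma^tz_t$ for tree sums $z_t$ over $G_r$, in which $g_H=0$ when the first observation exceeds $j$. Lemma \ref{lem:tree} gives $v^{\mu,j}\in R\,\mathcal Z(G_r)$.

Take $\psi_j=[v^{\mu,j}]$ and $\theta_y=[v^{\mu_y}]$. By \eqref{eq:round}, the two left sides in \eqref{eq:backup} are at most $2R\eta+\eta$ and $6R\eta$. Hence every element of $\{[v^\mu]:\mu\text{ deterministic}\}$ has a backup whose successors lie in the same set. No element of this set can be the first of them to be removed, so all of them remain in $\Theta^*$. Applying \eqref{eq:round} to an optimal policy gives
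\begin{equation}\label{eq:optimism}
\hat V\ge V^*-2R\eta.
\end{equation}

\medskip\noindent\textbf{Step 3: The controller nearly earns $\hat V$.} For $\theta\in\Theta^*$ with chosen backup $(a,\theta_1,\dots,\theta_Y)$, define the residual
\[
e_\theta=x_\theta-r_a-\gamma\sum_yP_{a,y}x_{\theta_y}
=(x_{\psi_0}-r_a)+\sum_y\big(x_{\psi_y}-x_{\psi_{y-1}}-\gamma P_{a,y}x_{\theta_y}\big).
\]
By \eqref{eq:backup} and \eqref{eq:feat}, for all $B\in\HH_{\le n-1}$,
\[
|\pi_0^TP_Be_\theta|\le8R\eta+9YR\eta\le17YR\eta.
\]
So $|\pi_0^Tz|\le17YR\eta$ for all $z\in\mathcal Z(G_e)$, where $G_e=\{e_\theta:\theta\in\Theta^*\}$.

Let $\theta(H)$ be the node reached by $\hat\mu$ after $H$, and unroll the definition of the residual starting from $\hat\theta$. By \eqref{eq:nonexp}, the remainder after $t$ steps has sup norm at most $\gamma^tR$. Therefore
\[
x_{\hat\theta}-v^{\hat\mu}=\sum_{t\ge0}\gamma^t\sum_{H\in\HH_t^{\hat\mu}}P_He_{\theta(H)}.
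\]
By Lemma \ref{lem:tree}, this vector lies in $R\,\mathcal Z(G_e)$. Hence $|\pi_0^Tx_{\hat\theta}-V^{\hat\mu}|\le17YR^2\eta$. Combining this with \eqref{eq:feat} and \eqref{eq:optimism}, we get
\[
V^*-2R\eta\le\hat V\le V^{\hat\mu}+18YR^2\eta\le V^*+18YR^2\eta.
\]
Both errors are thus at most $20YR^2\eta=20Y(11nY)^{2n-2}W^{2n}\eta\le C\eta$.

\medskip\noindent\textbf{Step 4: Running time.} We have $|J|\le2A(AY)^{n-1}$ and $|\Theta|\le(|J|(2R/\eta+1))^n$. For a given action, finding a backup is a path search in a graph with $Y+1$ layers, each a copy of $\Theta$. An edge from $\psi_{y-1}$ to $\psi_y$ is tested by trying every $\theta_y\in\Theta^*$. The algorithm makes $O(A|\Theta|^2)$ such searches. Its cost is therefore polynomial in $|\Theta|$, $|J|$ and $Y$, which gives the stated bound.

\subsection{Proof of Theorem \ref{thm:hist}}
Apply Lemma \ref{lem:tree}, with $2n$ in place of $n$, to the matrices $P^\oplus_{a,y}=\operatorname{diag}(P_{a,y},P'_{a,y})$. Let $G$ consist of $\mathbf 1$ and the vectors $r_a^\oplus=(r_a,r'_a)$. With $\pi^\oplus=(\pi_0,-\pi'_0)$, the hypothesis says that $|(\pi^\oplus)^Tz|\le\eta$ on $\mathcal Z(G)$.

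Let $u=|H|$ and let $\mu$ be deterministic. Then $P_H^\oplus\mathbf 1$ is a tree sum of depth $u$, and $P_H^\oplus\sum_{H'\in\HH_t^\mu}P^\oplus_{H'}r^\oplus_{\mu(H')}$ is a tree sum of depth $u+t$. Put $E=\eta Y^{2n-1}\sum_t\gamma^t\kappa_{2n}(u+t)$. Since $\kappa_{2n}$ is increasing,
\[
W|p(H)-p'(H)|\le E,\qquad|p(H)V^\mu(\pi(H))-p'(H)V'^\mu(\pi'(H))|\le E.
\]
The second inequality is preserved when each term is maximized over $\mu$. As $0\le V'^*\le W$, we obtain $p(H)|V^*(\pi(H))-V'^*(\pi'(H))|\le2E$.

Finally, $\kappa_{2n}(u+t)\le(1+2u)^{2n-1}\kappa_{2n}(t)$. So Lemma \ref{lem:tree} gives
\[
2E\le2\big(22nY(1+2u)\big)^{2n-1}W^{2n}\eta\le\big(44nYW(u+1)\big)^{2n}\eta.
\]

\subsection{Proof of Corollary \ref{cor:pac}}
Each $\hat f(B,a)$ averages at least $k$ independent variables in $[0,1]$ with mean $f(B,a)$. The table has at most $2(AY)^{2n}$ entries. By Hoeffding's inequality, all entries are $\eta$-accurate except with probability at most $4(AY)^{2n}e^{-2k\eta^2}\le\delta$. Theorem \ref{thm:main} then applies.

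\subsection{Proof of Theorem \ref{thm:regret}}
If $M=0$, the regret is at most $hW$. So assume $M\ge1$.

\medskip\noindent\textbf{Discretization.} Round the rewards, and the cumulative sums of each probability vector in $\omega$, down to multiples of $1/T$. This gives a grid model $\omega'$ with $\|\omega-\omega'\|_\infty\le1/T$. Under any policy, the two models can be coupled so that their states or histories differ by time $t$ with probability at most $(n+t(n+Y))/T$. Their expected rewards at time $t$ then differ by at most $(t+1)D/T$, and their values $V_h^\mu$ by at most $DW^2/T$. Also $\gamma^h\le1/T$. So the policy $\mu^\circ\in\Pi$ chosen for $\omega'$ satisfies
\begin{equation}\label{eq:net}
V^*\le V_h^{\mu^\circ}+(2DW^2+W)/T.
\end{equation}

\noindent\textbf{Exponential weights.} We follow the standard argument \cite[Chapter 27]{ls}. Let $g(\mu)=(1-\gamma)V_h^\mu\in[0,1]$. We claim that
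\begin{equation}\label{eq:bandit}
\E\sum_{i=1}^M\big(g(\mu^\circ)-g(\mu_i)\big)\le2\sqrt{3dML}.
\end{equation}
If $\beta d>1/2$, the right side exceeds $M$ and the claim is trivial. So assume $\zeta=\beta d\le1/2$.

The function $g$ is linear in $\varphi(\mu)$, and $X_i\in[0,1]$ has mean $g(\mu_i)$ given $\mu_i$. Conditionally on the earlier episodes, we therefore have
\[
\E\,\hat g_i(\mu)=g(\mu),\qquad\E\langle\bar q_i,\hat g_i^2\rangle\le\E\,\varphi(\mu_i)^T\Sigma_{\bar q_i}^{-1}\varphi(\mu_i)\le d.
\]
Since $\Sigma_{\bar q_i}\succeq\zeta\Sigma_\nu$, Cauchy--Schwarz gives $|\beta\hat g_i(\mu)|\le\beta d/\zeta=1$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to the successive ratios of $\sum_\mu\exp(\beta\sum_{j\le i}\hat g_j(\mu))$. This yields
\[
\sum_i\big(\hat g_i(\mu^\circ)-\langle q_i,\hat g_i\rangle\big)\le\frac L\beta+\beta\sum_i\langle q_i,\hat g_i^2\rangle.
\]
Now $q_i\le2\bar q_i$ and $\langle\bar q_i,g\rangle\ge\langle q_i,g\rangle-\zeta$. Taking expectations bounds the left side of \eqref{eq:bandit} by $L/\beta+3\beta dM=2\sqrt{3dML}$, as claimed.

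\medskip\noindent\textbf{Summation.} We have $V^{\mu_i}\ge V_h^{\mu_i}$, and the leftover steps cost at most $hW$. By \eqref{eq:net} and \eqref{eq:bandit},
\[
\mathcal R_T\le2hW\sqrt{3dML}+2DW^2+W+hW.
\]
The theorem follows from $hM\le T$ and $hd\le(h+1)^{D+1}$.

\subsection{Proof of Theorem \ref{thm:free}}
As before, assume $M\ge1$. All histories below have $p(H)>0$.

\medskip\noindent\textbf{Bias.} For $v\in[0,W]^{\mathcal Y}$, define
\[
q_v(H,a)=\pi(H)^T\Big(r_a+\gamma\sum_yv(y)P_{a,y}\mathbf 1\Big).
\]
The vector in parentheses has entries in $[0,W]$. Let $H,H'$ have length $t$ and the same superstate. If $t\le l$, they are equal. Otherwise, $l$ applications of Assumption \ref{as:fs} give $\|\pi(H)-\pi(H')\|_{TV}\le\lambda^l$, as in \cite[Lemma 1]{aes}. Hence
\begin{equation}\label{eq:bias}
|q_v(H,a)-q_v(H',a)|\le\xi_t:=W\lambda^l\,\mathbb I[t>l].
\end{equation}

\noindent\textbf{Concentration.} Fix $t,B,a,v$. Let $\mathcal F_j$ be generated by the episodes before $j$ together with $(H_t^j,a_t^j)$. Given $\mathcal F_j$, the variable $r_t^j+\gamma v(y_{t+1}^j)\in[0,W]$ has mean $q_v(H_t^j,a_t^j)$, and it is $\mathcal F_{j+1}$-measurable. Whether episode $j$ visits $(B,a)$ at time $t$ is $\mathcal F_j$-measurable.

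By the Azuma--Hoeffding inequality, the probability that there are at least $k$ such visits and that
\[
\Big|\frac1k\sum_{j\in\text{first $k$ visits}}\big(r_t^j+\gamma v(y_{t+1}^j)-q_v(H_t^j,a_t^j)\big)\Big|>W\sqrt{\frac\iota{2k}}
\]
is at most $2e^{-\iota}$. At time $t$ there are at most $N_t=A(AY)^{\min\{t,l\}}$ pairs $(B,a)$. Take a union bound over $t<h$, these pairs, $k\le M$ and $v\in\{0,W\}^{\mathcal Y}$. With probability at least $1-1/T$, none of these deviations occurs; call this event $\mathcal E$. The average is affine in $v$, so on $\mathcal E$ the bound holds for all $v\in[0,W]^{\mathcal Y}$ at once.

For $|H|=t$ and $B=\mathcal G(H)$, take $v(y)=\bar V_{i,t+1}(\mathcal G(B\|(a,y)))$ and set $e_{i,t}(H,a)=q_v(H,a)-\bar Q_{i,t}(B,a)$. We have $W\sqrt{\iota/(2k)}\le b(k)$ for $k\ge1$, and $b(0)\ge W$. With \eqref{eq:bias} and $0\le q_v\le W$, this gives, on $\mathcal E$,
\begin{equation}\label{eq:sandwich}
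-\xi_t-2b(k_{i,t}(B,a))\le e_{i,t}(H,a)\le\xi_t.
\end{equation}

\noindent\textbf{Decomposition.} Let $\E^\mu$ denote expectation over a fresh episode of the POMDP under $\mu$. Note that $\mathcal G(H\|(a,y))=\mathcal G(\mathcal G(H)\|(a,y))$. Telescoping $\gamma^t\bar V_{i,t}(B_t)$ therefore gives, for every policy $\mu$,
\[
V_h^\mu-\bar V_{i,0}(\emptyset)=\sum_{t<h}\gamma^t\,\E^\mu\big[e_{i,t}(H_t,a_t)+\bar Q_{i,t}(B_t,a_t)-\bar V_{i,t}(B_t)\big].
\]
For $\mu=\mu_i$, the last two terms cancel in expectation. For an optimal policy $\mu^*$, we use the regret bound for exponential weights with gains in $[0,W]$ \cite[Theorem 2.2]{cbl}. It states that, for every $t,B,a$,
\[
\sum_{i=1}^M\big(\bar Q_{i,t}(B,a)-\bar V_{i,t}(B)\big)\le W\sqrt{M\log A/2}.
\]
Subtract the identities for $\mu^*$ and $\mu_i$, sum over $i$, and apply \eqref{eq:sandwich}. On $\mathcal E$,
\[
\sum_i(V_h^{\mu^*}-V_h^{\mu_i})\le\sum_{t<h}\gamma^t\Big(W\sqrt{M\log A/2}+2M\xi_t+2\sum_i\E^{\mu_i}b(k_{i,t}(B_t,a_t))\Big).
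\]
The last inner sum is nonnegative and has the same expectation as $\sum_ib(k_{i,t}(B_t^i,a_t^i))$. The latter is at most $2W\sqrt{\iota N_tM}$, by $\sum_{k<K}(k+1)^{-1/2}\le2\sqrt K$ and Cauchy--Schwarz.

The complement of $\mathcal E$, the truncation at $h$ and the leftover steps add at most $W$, $W$ and $hW$ to the regret. Since $\log A\le\iota$, we obtain
\[
\mathcal R_T\le2T\sum_t\gamma^t\xi_t+5hW\sqrt{\iota M}\sum_t\gamma^t\sqrt{N_t}+(h+2)W.
\]
Here $\sum_t\gamma^t\xi_t\le W^2(\gamma\lambda)^l$ and $\sum_t\gamma^t\sqrt{N_t}\le(l+W)\sqrt{A\Gamma^l}$. This proves the first bound. For the stated $l$, we have $(\gamma\lambda)^l\le T^{-1/\alpha}$ and $\Gamma^l\le\Gamma\,T^{1-2/\alpha}$, while $l,h,\iota=O(\log T)$. This proves the second.

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\lambda=1-\rho$, $K=A^m$ and $\Delta=\frac14\min\{\lambda^m,\sqrt{K/T}\}$. For each key $c=(c_0,\dots,c_{m-1})\in\mathcal A^m$ we define a POMDP.

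Its states are the pairs $(j,z)\in\{0,\dots,m-1,\bot\}\times\{0,1\}$, and the reward is $z$. Observations are uniform and independent of the state. Initially $j=0$ and $z$ is a fair coin. If $j\ne\bot$ and the action is $c_j$, then with probability $\lambda$ the following happens:
\begin{itemize}
\item if $j<m-1$, the state moves to level $j+1$ with a fresh fair coin;
\item if $j=m-1$, it moves to level $\bot$ with a fresh coin of mean $1/2+\Delta/\lambda^m$.
\end{itemize}
In all other cases it moves to level $\bot$ with a fresh fair coin.

Observations carry no information, so $K_{a,y}$ is the linear map given by the transition kernel. All rows of the kernel share a common part of mass $\rho$. Hence Assumption \ref{as:fs} holds.

Given the learner's past data, every reward is a fair coin, with one exception: $r_m$ has mean $1/2+\Delta$ in an episode that begins with $c$. Let $Z_c$ be the probability that $\hat\mu$ begins with $c$. This does not depend on the model, and $\sum_cZ_c=1$. In model $c$,
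\[
V^*-V^{\hat\mu}=\gamma^m\Delta(1-Z_c).
\]

Let $\E_0$ refer to the model in which all coins are fair. Let $N_c$ count the episodes that begin with $c$, so that $\sum_cN_c\le T$. By the chain rule, the Kullback--Leibler divergence between the laws of the data in model $0$ and model $c$ is at most $-\frac12\log(1-4\Delta^2)\,\E_0N_c\le4\Delta^2\E_0N_c$. Pinsker's inequality gives $\E_cZ_c\le\E_0Z_c+\Delta\sqrt{2\E_0N_c}$. By Jensen's inequality,
\[
\frac1K\sum_c\E_cZ_c\le\frac1K+\Delta\sqrt{\frac{2T}K}\le\frac12+\frac{\sqrt2}4<\frac{13}{15}.
\]
So some model has expected loss at least $\frac2{15}\gamma^m\Delta$, which is the claim. For the regret, let $\hat\mu$ be the policy in use at a uniformly random step. Its expected loss is $\mathcal R_T/T$.

\section{Two Examples}

\subsection{The Superstate MDP Nearly Attains the Bound \eqref{eq:old}}\label{ex:trunc}
Let $\lambda=1-\rho$, $c=1/(2l)$ and $q=\lambda(1-c)^2$. There are three states $1,2,3$, and the initial state is $1$. The observation is \emph{yes} in state $3$ and \emph{no} otherwise. There are two actions:
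\begin{itemize}
\item Under \emph{try}, state $1$ moves to $3$ with probability $c$, remains with probability $q$, and otherwise moves to $2$. States $2$ and $3$ move to $2$.
\item Under \emph{stay}, state $3$ remains and pays $1$. States $1$ and $2$ move to $2$.
\end{itemize}
All other rewards are zero.

After (\emph{try}, \emph{no}), the belief is supported on $\{1,2\}$, and the mass $x$ of state $1$ becomes $qx/(1-cx)$. This map has derivative at most $q/(1-c)^2=\lambda$. Each other filter update is constant where it is defined, and we extend it by that constant. So Assumption \ref{as:fs} holds.

Let $H_t$ consist of $t$ copies of (\emph{try}, \emph{no}), and let $B=H_l$. Then $\pi(B)$ gives state $1$ mass at least $q^l\ge\lambda^l/4$. In the Superstate MDP, playing \emph{try} at $B$ produces \emph{yes} with probability at least $u=\lambda^l/(8l)$, and otherwise returns to $B$. After \emph{yes}, playing \emph{stay} forever earns $W$. In the POMDP, however, $V^*(\pi(H_t))\le\lambda^tW\to0$. Since $\mathcal G(H_t)=B$ for $t\ge l$,
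\[
\sup_H|V^*(\pi(H))-\tilde V(\mathcal G(H))|\ge\tilde V(B)\ge\frac{\gamma u}{(1-\gamma)(1-\gamma+\gamma u)}.
\]
This is at least $\gamma/(32l)$ times the right side of \eqref{eq:old}. Theorems \ref{thm:main} and \ref{thm:hist} need only windows of length $5$ for this POMDP.

\subsection{The Constant in Theorem \ref{thm:main}}\label{ex:const}
Let $n\ge2$ and $u=\min\{1-\gamma,1/16\}$. Take two actions, one observation, and states $1,\dots,n$. The chain starts at $1$ and advances with probability $u$ at each step, whatever the action, until it is absorbed at $n$. In model $j\in\{1,2\}$, action $j$ pays $1$ in state $n$, and all other rewards are zero.

Both window tables of length $2n-1$ are bounded by $\binom{2n-1}{n-1}u^{n-1}\le\eta:=4^nu^{n-1}\le1$. So $\hat f=0$ is $\eta$-accurate for both. The two models have the same optimal value
\[
V^*=W\Big(\frac{\gamma u}{1-\gamma+\gamma u}\Big)^{n-1}\ge W\Big(\frac{\gamma uW}2\Big)^{n-1},
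\]
and the values of any policy in the two models add up to $V^*$. Any policy computed from $\hat f$ therefore loses at least $V^*/2\ge(\gamma W/8)^n\eta$ in one of them.

\end{document}
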